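# The Price of an Unknown Click-Rate Distribution in Budgeted Search Advertising

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine that is paid per click must learn the click-through rates (CTRs) of its ads while respecting advertisers' budgets. Existing guarantees for this problem either subtract a learning term, which can exceed the whole revenue when query phrases are rare, or assume that the distribution of the CTRs is known. We determine, up to absolute constants, what can be guaranteed with neither.

We assume that the CTRs within each phrase are exchangeable, for example independent draws from an unknown distribution. The query sequence is arbitrary but fixed in advance, there is one budget period, and an ad may still be shown, unpaid, after its budget is spent. The benchmark is the best policy that knows the query sequence and each phrase's list of CTRs, but not which ad has which. With at most $K$ ads per phrase, $C\le K$ slots, and arbitrary bids and budgets, the optimal competitive ratio is $\Theta(1+\log(K/C))$, with no additive term. Without budgets it is $\Theta(\log(K/C)/\log\log(K/C))$ as $K/C$ grows. Both lower bounds hold for a single phrase with a known number of queries.

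## 1 Introduction

Pandey and Olston [13] modeled the placement of ads of unknown quality as a collection of bandit problems, one per query phrase, coupled by advertisers' budgets. Their policy BMIX earns half of the revenue available to a policy that knows every CTR, less a term logarithmic in the number of queries.

That term includes a cost for every ad of every phrase, and most phrases are rare. The data set of [13] averages about 24 queries per phrase per day. A policy in this regime may be unable to try every ad even once, so it must choose what to learn. The right choice depends on how CTRs are distributed, and the same lack of data can hide that distribution. We ask how much revenue this ignorance costs.

### 1.1 The Advertisement Problem without a Prior

Advertiser $i$ has a budget $d_i\in(0,\infty]$. Phrase $j$ has a fixed set $\mathcal A_j$ of $K_j\le K$ advertisers, each with one ad and a bid $b_{ij}>0$. The query sequence is arbitrary but fixed in advance, and phrase $j$ occurs $N_j$ times in it.

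For each query, a policy displays at most $C\le K$ distinct ads of the phrase and observes which are clicked. Each is clicked independently with probability equal to its CTR. A click earns the smaller of the bid and the remaining budget, so we may assume $b_{ij}\le d_i$. An advertiser whose budget is spent is *depleted*. As in [13], its ads can still be displayed without pay, and we assume that their clicks are still observed.

Phrase $j$ has an arbitrary *list* $(c_x)_{x\in X_j}$ of $K_j$ *entries* in $[0,1]$, where the index sets $X_j$ are disjoint. A uniformly random bijection $\sigma_j:\mathcal A_j\to X_j$ gives the ad of advertiser $i$ the CTR $c_{\sigma_j(i)}$. The bijections are independent.

The benchmark OPT is the best policy that knows the lists and the query sequence, but not the bijections. Its expected revenue is $opt$. A *prior-free* policy knows only the ads, bids and budgets. It is *$\alpha$-competitive* if its expected revenue is at least $opt/\alpha$ on every instance.

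The model includes CTRs drawn independently from an unknown distribution for each phrase, which covers the experiments of [13]. Given the resulting lists, the bijections are uniform. Our guarantees therefore also hold against the Bayes-optimal policy that knows the distributions and the query sequence.

Put $\kappa=\lceil K/C\rceil$. Consider one phrase with $K=C\kappa$ ads, unit bids, no budgets and the list $(1,0,\dots,0)$. With a single query, no policy earns more than a $1/\kappa$ fraction of the revenue available to one that knows the bijection, so the benchmark has to be a learner too. With $\kappa$ queries, BMIX tries every ad once and earns 1, while $opt\ge\kappa/2$. Table 1 shows what is possible instead.

| | BMIX [13] | Our policies | Every prior-free policy |
|---|---|---|---|
| No budgets | $\Omega(\kappa)$ | $O(\log\kappa/\log\log\kappa)$ | $\Omega(\log\kappa/\log\log\kappa)$ |
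| Budgets | $\Omega(\kappa)$ | $O(\log\kappa)$ | $\Omega(\log\kappa)$ |

*Table 1: Competitive ratios in the model of Section 1.1, for large $\kappa$.*

These ratios do not depend on the number of queries, phrases or advertisers, and bids need not be small relative to budgets. We write $f\lesssim g$ when $f\le Ag$ for an absolute constant $A$. Our constants are large, and we have not optimized them.

### 1.2 Breadth/Depth Tradeoff

An ad with CTR $c$ usually receives no click until it has been displayed about $1/c$ times. A policy that looks for such ads with $N$ displays can therefore examine about $s=cN$ candidates. When ads differ in bid or budget, it matters which $s$ candidates are chosen, and $s$ is unknown. The need to hedge over its possible values drives our lower bounds.

The main work is to show that sharing budgets between phrases costs only a further constant factor. Many phrases may examine the same attractive advertisers, whose budgets can pay for only a few of the good ads found. By the time this shows up in spending, the exploration has been wasted. We would like to reserve budget when exploration begins, but the right amount depends on the unknown list.

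Our policy therefore *rehearses*. It first explores uniformly random ads, and then reserves budget on the ads it really wants in proportion to the outcome. One rehearsal gives a very noisy estimate. It is nevertheless correct on average up to a constant factor, and it is independent of which ad has which CTR. The analysis rests on these two properties.

## 2 Related Work

With known CTRs and small bids, a $1-1/e$ fraction of the optimum is achievable [12]. For unknown CTRs, [13] obtained the fraction $1/2$ using UCB [1]. Cheung, Ma, Simchi-Levi and Wang [5] obtained $1-1/e$ for large inventories. Both subtract a regret term that grows with the number of ads. Work on bandits with budgets and knapsacks [2, 9, 15] also has additive terms of this kind.

The closest purely multiplicative result is by Guha, Munagala and Pál [7]. They give constant-factor approximations to the Bayes-optimal policy, including for budgeted allocation, when the priors and the query counts are known. Our linear program follows their idea of imposing constraints only in expectation. We know of no earlier guarantee for the budgeted problem that needs neither a prior nor an additive term.

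Our criterion is that of prior-independent optimization [8], and letting one sample stand in for a prior is an idea from auction design [6]. Randomly permuted instances are used for pure-exploration lower bounds in [10, 14]. Zhu and Nowak [16] show that minimax regret rates cannot adapt to an unknown number of best arms.

Several ingredients have precedents. Rules that stay with an arm while it succeeds appear in [3], and hedging between breadth and depth appears in Hyperband [11]. Chan and Hu [4] bound a benchmark by revealing an arm's mean at its first nonzero outcome. Charging the benchmark's revenue to depleted budgets is the usual greedy argument, as in [13, Lemma 2].

## 3 Unbudgeted Prior-Free Advertisement Problem

We describe all policies for one slot and at most $\kappa$ ads per phrase. To use $C$ slots, we *split* phrase $j$ uniformly at random into $\min(C,K_j)$ groups whose sizes differ by at most one. Each group gets a slot and is treated as a separate phrase. Appendix A.1 shows that this loses only a constant factor.

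Our first policy takes a distribution $q$ over the ads of each phrase. We define it with budgets because Section 4 uses it too.

**Policy TRIAL:**

1. *On an odd-numbered query of phrase $j$, draw an ad from $q$, display it, and open a new trial for it. Each trial keeps its own counts of displays and clicks, even if its ad has other trials.*
2. *On an even-numbered query, consider the trials of phrase $j$ whose advertisers are not depleted. Give one more display to the trial of highest priority, where priority is bid $\times$ clicks $/$ displays.*

Sample in advance an infinite click sequence for each trial, and let $S_n$ count the clicks among its first $n$ terms. The *floor* of a trial with bid $b$ is $\Gamma=b\inf_{n\ge1}S_n/n$. Call the first $\lceil N_j/4\rceil$ trials of phrase $j$ *early*.

**Lemma 1** *(a) A trial with bid $b$ and CTR $c$ has $\Gamma\ge bc/2$ with probability at least $c/2$.*

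*(b) If an early trial of phrase $j$ has floor $\Gamma$ and its advertiser is never depleted, then TRIAL earns at least $\Gamma(N_j-1)/4$ from phrase $j$.*

**Proof:** Part (a) is a classical ballot-type bound. For $c>0$ let $I=\inf_{n\ge1}(S_n-nc/2)$, which is integrable by Hoeffding's inequality. We have $I=S_1-c/2+\min(0,I')$, where $I'$ is distributed as $I$. Taking expectations gives $\mathbb E\max(0,I)=c/2$. Since $I\le1$, we get $\mathbb P(I>0)\ge c/2$.

For (b), at least $\lfloor N_j/2\rfloor-\lceil N_j/4\rceil+1\ge(N_j-1)/4$ even-numbered queries follow the opening of the trial. Each goes to a trial of priority at least $\Gamma$. Suppose some trial receives $n$ of them. Just before the last one, it has been displayed at least $n$ times and its advertiser is not depleted. It has therefore already earned at least $n\Gamma$. Sum over trials. ■

Without budgets, rank the ads of each phrase by decreasing bid and set

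$$H=3+\ln\kappa,\qquad q_k=\frac1{4k^2}+\frac1{2kH}$$

for the ad of rank $k$. These numbers sum to less than 1, and we add the remainder to $q_1$.

**Theorem 1** *In the model of Section 1.1 without budgets, TRIAL with this $q$, applied after splitting, is $O(H/\ln H)$-competitive.*

The proof is in Appendix D.

## 4 Budgeted Prior-Free Advertisement Problem

### 4.1 Reserving Budget by Rehearsal

Our main policy keeps a *ledger* for each advertiser, initially zero. Advertiser $i$ is *open* while its ledger is below $d_i$, and *closed* afterwards. The ledger records reservations only and ignores real spending.

Given a block length $u$, a *run* on an ad displays it in blocks of $u$ consecutive queries of its phrase. The run is entitled to one block, plus one more for each click it receives, and it ends when it has used them all. As an exception, a run with more than 8 clicks in its first block is aborted. This exception prevents an ad of high CTR from causing reservations again and again. The *count* $Z\in\{0,1,\dots,\infty\}$ of a run is the number of clicks it receives if left uninterrupted, with $Z=0$ for an aborted run.

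Given also a scale $s$, a *survey* of size $n\le s$ performs runs, one after another, on $n$ ads of the phrase. These ads are drawn uniformly with replacement, depleted or not. The survey stops early once its total count reaches $s$. It needs at most $2s-1$ blocks, because whenever a block begins, at most $s$ runs have been started and at most $s-1$ clicks have been counted.

Let $L=\lceil\log_2\kappa\rceil$. Divide the queries of each phrase into *epochs* with parameters $\tau=1,2,4,\dots$. An epoch has three stages of $2\tau-1$ queries each.

**Policy RESERVE:**

*At the start of an epoch of phrase $j$, draw $s$ uniformly from $\{1,2,4,\dots,2^L\}$. If $s>\tau$, stay idle for the epoch. Otherwise put $u=\tau/s$, and use the first $(2s-1)u$ queries of each stage as $2s-1$ blocks.*

1. *Calibration. Perform a survey of size $s$. Let $g$ be the number of runs it starts.*
2. *Rehearsal. Perform a fresh survey of size $g$. Let $F$ be its total count divided by $s$, capped at 1.*
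3. *Harvest. When the first query of this stage arrives, put $m_i=\min(s,\lfloor d_i/b_{ij}\rfloor)$. Choose a pool $P\subseteq\mathcal A_j$ of open advertisers that maximizes $\sum_{i\in P}b_{ij}m_i$ subject to*
$$|P|\le s,\qquad \sum_{i\in P}m_i\le gs.$$
*Charge $b_{ij}m_iF/g$ to the ledger of each $i\in P$. Then perform runs on the ads of $P$ in decreasing order of bid until the blocks are used up. Skip depleted advertisers. If an advertiser becomes depleted during its run, end the run and leave the rest of the block idle.*

Ties are broken by a fixed rule. Dynamic programming finds the pool in time polynomial in $\kappa$.

Two simple policies cover what RESERVE misses. One is TRIAL with uniform $q$. The other is FIRST, which displays the highest-bidding undepleted ad on the first query of each phrase and nothing afterwards. Our final policy, **BRESERVE**, splits the phrases and then follows one of FIRST, TRIAL and RESERVE, chosen uniformly at random.

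### 4.2 Performance Bound for BRESERVE

We give the outline here and prove the lemmas in the appendices. For $i\in\mathcal A_j$ and $x\in X_j$, let

$$v_{ix}=\min\big(d_i,\ b_{ij}(1+N_jc_x)\big).$$

This bounds the expected revenue of the ad, given that it holds entry $x$ and is clicked at least once. Let $lp$ be the maximum of $\sum r_{ix}$ over $r\ge0$ subject to

$$\sum_x r_{ix}\le d_i\quad\text{for each } i, \tag{P1}$$

$$\frac{r_{ix}}{v_{ix}}\le\frac{\min(1,N_jc_x)}{K_j}\quad\text{for each } i\in\mathcal A_j,\ x\in X_j, \tag{P2}$$

$$\sum_{i\in\mathcal A_j}\frac{r_{ix}}{v_{ix}}\le\frac{CN_jc_x}{K_j}\quad\text{for each } x\in X_j, \tag{P3}$$

$$\sum_{i\in\mathcal A_j,\ x\in X_j}\frac{r_{ix}}{b_{ij}c_x}\le CN_j\quad\text{for each } j. \tag{P4}$$

Variables with $N_jc_x=0$ vanish and are omitted. Since $(1+z)\min(1,z)\le2z$, constraint (P2) implies

$$\frac{r_{ix}}{b_{ij}c_x}\le\frac{2N_j}{K_j}. \tag{1}$$

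**Lemma 2** $opt\le4\,lp$.

**Lemma 3** *Splitting yields a random one-slot instance, with at most $\kappa$ ads per phrase, whose program has expected value at least $lp/17$.*

Now fix a one-slot instance and an optimal solution $r$. An epoch is *complete* if all its queries arrive. When $N_j\ge3$, let $\tau_j$ be the parameter of the last complete epoch of phrase $j$. Then $\tau_j\le N_j\le24\tau_j$. Each entry $x\in X_j$ falls into one of three categories:

- *Category 1:* $N_j\le2$.
- *Category 2:* $N_j\ge3$ and $c_x>2^{L+2}/\tau_j$.
- *Category 3:* $N_j\ge3$ and $c_x\le2^{L+2}/\tau_j$.

Let $lp_k$ be the sum of $r_{ix}$ over all $i$ and all entries $x$ of category $k$. Let $\mathit{first}$, $\mathit{trial}$ and $\mathit{reserve}$ denote the expected revenues of the three policies.

**Lemma 4** $lp_1\lesssim\mathit{first}$.

**Lemma 5** $lp_2\lesssim\mathit{trial}$.

**Lemma 6** $lp_3\lesssim(L+1)\cdot\mathit{reserve}$.

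**Theorem 2** *In the model of Section 1.1, with arbitrary bids and budgets, BRESERVE is $O(1+\log\kappa)$-competitive.*

**Proof:** On every one-slot instance, Lemmas 4–6 give

$$lp=lp_1+lp_2+lp_3\lesssim(L+1)\cdot\frac{\mathit{first}+\mathit{trial}+\mathit{reserve}}3.$$

Apply this to the split instance, take expectations, and use Lemmas 3 and 2. ■

## 5 Lower Bounds

**Theorem 3** *Let $K\ge C$. For every prior-free policy, even one that is told the query sequence:*

*(a) there is a one-phrase instance with budgets on which it earns $O(opt/(1+\log\kappa))$;*

*(b) there is a one-phrase instance without budgets on which it earns $O(opt\cdot\ln H/H)$, where $H=3+\ln\kappa$.*

*Both statements also hold for i.i.d. CTRs, with the Bayes-optimal revenue in place of $opt$.*

**Proof:** Let $n=\lfloor\log_2(K/C+1)\rfloor$ and $M=2^n$. For $\ell=0,\dots,n-1$, create a class of $C2^\ell$ ads with bid $\beta^\ell$, where $\beta<1$ is chosen below. There are $K'=C(M-1)\le K$ ads and $2M$ queries. In (a), each advertiser of class $\ell$ has budget $d^{(\ell)}=2^\ell\beta^\ell$. In (b), $d^{(\ell)}=\infty$. For $h=0,\dots,n-1$, the list of instance $h$ has one entry $c=2^h/M$, and all other entries are zero. Call the ad that holds $c$ good.

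A policy that knows $h$ can spend $M$ queries displaying each ad of class $h$ exactly $1/c$ times. It finds the good ad with probability at least $C2^h/(2K')$, and can then display it $M$ more times. The resulting number of clicks $V$ has mean $a=2^h$ and $\mathbb EV^2\le a+a^2$. By Cauchy–Schwarz,

$$\mathbb E\min(V,a)\ge\mathbb E\frac V{1+V/a}\ge\frac{a^2}{a+\mathbb EV^2/a}\ge\frac a3.$$

Hence $opt_h\ge C4^h\beta^h/(6K')$ in both cases.

Now run the given policy with no click ever occurring, and let $2MCf_\ell$ be the expected number of displays in class $\ell$. The $f_\ell$ do not depend on $h$, and they sum to at most 1. In instance $h$, the policy follows this clickless execution until the first click. So the probability that the good ad lies in class $\ell$ and is clicked is at most $(C/K')\min(2^\ell,2^{h+1}f_\ell)$. Given this event, the expected revenue is at most $\min(d^{(\ell)},3\cdot2^h\beta^\ell)$. Let $\rho_h$ be the policy's revenue divided by $opt_h$.

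For (a), take $\beta=2^{-1/2}$. Then

$$\rho_h\le36\sum_\ell f_\ell\,2^{-|\ell-h|/2},\qquad\text{so}\qquad\sum_h\rho_h\le210.$$

Some $h$ therefore has $\rho_h\le210/n$.

For (b), we may assume $n\ge3$. Take $D=\lceil\log_2n\rceil$ and $\beta=2^{-1/D}$. Then

$$\rho_h\le18\sum_\ell\beta^{\ell-h}\min(2^{\ell-h},2f_\ell).$$

The terms with $\ell<h-D$ sum to at most $\sum_{t>D}(2\beta)^{-t}\le5/n$. For each $\ell$ we have $\sum_{h\le\ell+D}\beta^{\ell-h}\le2/(1-\beta)\le4D$. Thus $\sum_h\rho_h\le18(5+8D)$, and some $h$ has $\rho_h\lesssim(\log n)/n$.

For i.i.d. CTRs, give each ad CTR $c$ with probability $\varepsilon$ and CTR 0 otherwise. Exactly one ad is good with probability $K'\varepsilon+O(\varepsilon^2)$, and all other outcomes contribute $O(\varepsilon^2)$ revenue. Let $\varepsilon\to0$. ■

## 6 Summary and Future Work

For CTRs that are exchangeable within phrases, ignorance of both their distribution and the query sequence costs a factor $\Theta(\log\kappa)$ with budgets and $\Theta(\log\kappa/\log\log\kappa)$ without. The lower bounds use one phrase and a known horizon. So, up to constants, the worst-case loss comes from the unknown distribution alone. Appendix A.2 gives the tight budgeted ratio when ads are exchangeable only within known quality tiers.

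Three questions remain open. Does Theorem 2 hold when budgets renew daily and knowledge carries over? Does it hold when the ads of depleted advertisers cannot be displayed? What is the ratio when ads are also submitted and revoked over time?

## A Several Slots and Prior Information

The appendices use three elementary facts.

**Ratios.** For random variables $V\ge0$ and $D\ge1$, Cauchy–Schwarz gives

$$\mathbb E[V/D]\ge(\mathbb EV)^2/\mathbb E[VD]. \tag{2}$$

**Pruning.** Consider a random nonnegative vector and a system of packing constraints. The *load* of a constraint is its left side divided by its right side. Divide each positive coordinate by the sum of the loads of the constraints that contain it. The result is feasible. Suppose that on some event a coordinate has a fixed value and this sum has conditional mean at most $A$. By Jensen's inequality, the coordinate keeps at least a $1/A$ fraction of its value in conditional expectation.

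**Face value.** The *face value* of a click is its bid. Any set of clicks made while their advertisers were undepleted has total face value at most twice the revenue. Indeed, at most one such click per advertiser is underpaid, and in that case the advertiser pays $d_i\ge b_{ij}$ in total.

### A.1 Proof of Lemma 3

Condition on the groups and on the set of entries held by each group. The bijections within groups are then uniform and independent, so we have a one-slot instance. Our policies act on a group using only that group's history and the state of its own advertisers. The groups of a phrase have disjoint advertisers, so serving them simultaneously is the same as serving them in succession.

Let phrase $j$ have $n=\min(C,K_j)$ groups. Its ads and its entries are partitioned independently and uniformly. A group of size $k$ satisfies $k\le2K_j/n$ and $k-1\le(K_j-1)/n$. Thus a given ad and a given entry share a group with probability between $1/n$ and $2/n$. Given that a group contains one particular ad, it contains any other particular ad with probability at most $1/n$. The same holds for entries.

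Let $r$ be optimal. Put $r'_{ix}=nr_{ix}$ whenever $i$ and $x$ share a group, so that $\mathbb E\sum r'_{ix}\ge lp$. Condition on $i$ and $x$ lying in a specified group. The constraints of the split instance that contain $r'_{ix}$ have the following expected loads.

- (P1) has load at most 3. The term $r'_{ix}$ is at most $d_i$ by (P2), and the other terms have total mean at most $2d_i$.
- (P2) has load at most 2.
- (P3) has load at most 4. The term $r'_{ix}$ contributes at most 2. The others have total mean at most $\sum_{i'}r_{i'x}/v_{i'x}\le nN_jc_x/K_j$, by (P3) if $n=C$ and by (P2) if $n=K_j$.
- (P4) has load at most 8. By (1), the term $r'_{ix}$, the other terms with advertiser $i$, and the other terms with entry $x$ contribute at most 2 each. The rest contribute at most $\min(CN_j,2K_jN_j)/(nN_j)\le2$.

Pruning with $A=17$ proves the lemma. ■

### A.2 Known Quality Tiers

Side information, such as textual relevance, may distinguish some ads from others. Suppose the ads of each phrase fall into at most $t$ known tiers. Each tier has at most $K$ ads, its own list and its own independent uniform bijection. OPT knows all the lists.

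**Corollary 1** *With $t$ tiers, $K\ge C$ and arbitrary budgets, the optimal competitive ratio is $\Theta(t(1+\log\kappa))$.*

**Proof:** Let $I_k$ be the instance formed by the $k$th tiers of all phrases. The benchmark for $I_k$ can simulate the other tiers, so $opt\le\sum_kopt(I_k)$. Running BRESERVE on a uniformly chosen $I_k$ gives the upper bound.

For the lower bound, use $t$ copies of the ads of Theorem 3(a), and place the good entry in one tier. The display fractions $f$, now indexed by tier and class, still sum to at most 1. So the $tn$ ratios $\rho$ sum to at most 210. ■

## B Upper Bound on the Benchmark

**Proof of Lemma 2:** Fix a phrase and drop the subscript $j$, so that here $K$ means $K_j$.

We first show that under any policy, the ad holding entry $x$ is ever clicked with probability at most $CNc_x/|B|$, where $B=\{x':c_{x'}\le c_x\}$. Assume $c_x>0$, and condition on the positions of the entries outside $B$. Shuffle $B$ into a stack. Independently, flip a coin with heads probability $c_x$ for each of the $CN$ display opportunities. When one of the remaining $|B|$ ads is displayed, generate the outcome as follows.

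- On tails there is no click.
- On heads, the ad takes the top entry of the stack if it has none yet. If its entry is $x'$, it is then clicked with probability $c_{x'}/c_x$.

Deal out the unused entries at the end. Tails reveal nothing about an entry, so this process has the correct law. Entry $x$ can be clicked only if its depth in the stack is at most the number of heads. The depth is uniform and independent of the coins, which proves the claim.

Let $\rho_{ix}$ be the expectation of OPT's revenue from ad $i$ times the indicator of $\sigma(i)=x$. Let $y_{ix}$ be the probability that $\sigma(i)=x$ and the ad is clicked. Then $\rho_{ix}\le y_{ix}v_{ix}$ and $y_{ix}\le\min(1,Nc_x)/K$. Also, $\rho_{ix}/(b_ic_x)$ is at most the expected number of displays of ad $i$ while it holds $x$. Hence $\rho$ satisfies (P1), (P2) and (P4).

Let $X^+$ consist of the $\lceil K/2\rceil$ largest entries. For $x\in X^+$, the claim gives $\sum_iy_{ix}\le2CNc_x/K$. We move the revenue of the other entries onto $X^+$. Put $\rho_i^-=\sum_{x\notin X^+}\rho_{ix}$, and define

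$$r_{ix}=\rho_{ix}+\rho_i^-/|X^+|\quad(x\in X^+),\qquad r_{ix}=0\quad(x\notin X^+).$$

This preserves the objective and (P1). It preserves (P4) because revenue moves to larger CTRs. For $x\in X^+$, using $v_{ix}\ge b_i$,

$$\rho_i^-\le\min(d_i,b_iNc_x)\le v_{ix}\min(1,Nc_x),\qquad \sum_i\frac{\rho_i^-}{v_{ix}}\le\sum_i\frac{\rho_i^-}{b_i}\le CNc_x.$$

So $r$ satisfies (P2) within a factor 3 and (P3) within a factor 4. Doing this for every phrase makes $r/4$ feasible, with value $opt/4$. ■

## C Performance Bound for BRESERVE

Throughout this appendix $C=1$, and $r$ is optimal.

### C.1 Proof of Lemma 4

Let $U$ be the set of advertisers that FIRST never depletes. Let $\beta_j$ be the largest bid on phrase $j$ from $U$, or 0 if there is none, and let $\bar c_j$ be the mean of the list.

The ad displayed for phrase $j$ is chosen independently of $\sigma_j$, and its bid is at least $\beta_j$. The expected face value of all clicks is therefore at least $\sum_j\bar c_j\,\mathbb E\beta_j$, and it is at most $2\,\mathit{first}$.

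If $N_j\le2$, then $v_{ix}\le3b_{ij}$, and (P3) gives $\sum_{i\in U,\,x\in X_j}r_{ix}\le6\beta_j\bar c_j$. Using (P1) outside $U$,

$$lp_1\le\mathbb E\sum_{i\notin U}d_i+6\sum_j\bar c_j\,\mathbb E\beta_j\le13\,\mathit{first}.\qquad■$$

### C.2 Proof of Lemma 5

Set $R_{ij}=K_jr_{i,\sigma_j(i)}$ if $\sigma_j(i)$ is of category 2, and $R_{ij}=0$ otherwise. Then $\mathbb E\sum R_{ij}=lp_2$. Consider the constraints

$$\sum_jR_{ij}\le d_i,\qquad\sum_i\frac{R_{ij}}{b_{ij}c_{\sigma_j(i)}}\le N_j.$$

Given $\sigma_j(i)=x$, the first has expected load at most $1+1$, by (P2) and (P1). The second has expected load at most $2+2$, by (1) and (P4), since any other ad holds any other entry with probability at most $2/K_j$. Pruning gives a feasible $\tilde R$ that depends only on the bijections and has $\mathbb E\sum\tilde R_{ij}\ge lp_2/6$.

Call an ad with bid $b$ and CTR $c$ *found* if it has an early trial with floor at least $bc/2$. In category 2 we have $N_jc>4K_j$. By Lemma 1(a), given the bijections, such an ad is found with probability at least $1-e^{-N_jc/(8K_j)}>1/3$.

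Now sum $\tilde R_{ij}$ over the found ads. Advertisers that become depleted contribute at most their budgets, hence at most the revenue. In phrase $j$, the others contribute at most $N_j$ times their largest value of $bc$. By Lemma 1(b) and $N_j\ge3$, this is at most 12 times the revenue from phrase $j$. Hence $lp_2/18\le13\,\mathit{trial}$. ■

### C.3 Proof of Lemma 6

Call an epoch *charged* if its third stage begins. Order the charged epochs by the time at which this happens. The order, and the sets of charged and complete epochs, depend only on the query sequence. An idle epoch has an empty pool. Let $U_e$ be the set of open advertisers just before epoch $e$ chooses its pool $P_e$.

The *score* of a run is $Y=\min(Z/s,1)$. Let $p=p_j(\tau,s)$ be its mean when the ad holds a uniformly random entry of $X_j$. Whatever the bijections are, a uniformly random ad holds a uniformly random entry. So the scores $Y_1,Y_2,\dots$ and $Y'_1,Y'_2,\dots$ of the two surveys are i.i.d. with mean $p$, and

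$$g=\min\big(s,\ \inf\{n:Y_1+\dots+Y_n\ge1\}\big),\qquad F=\min(1,Y_1'+\dots+Y_g').$$

Consequently *the triples $(s,g,F)$ of the epochs are independent of one another and of the bijections*. Write $\mathcal G$ for the collection of all triples. Since the ledgers ignore real spending, $U_e$ is a function of the earlier triples, and $P_e$ is a function of $U_e$, $s$ and $g$.

Define the *nominal values*

$$a_{ie}=b_{ij}m_i\frac p{1+gp}\,\mathbf 1\{i\in P_e\},\qquad a_e=\sum_ia_{ie},\qquad\Lambda=\mathbb E\sum_{e\text{ complete}}a_e.$$

Given $s$ and $g$,

$$\frac{gp}{1+gp}\le1-(1-p)^g\le\mathbb EF\le\min(1,gp)\le\frac{2gp}{1+gp}.$$

Therefore

$$a_{ie}\le\mathbb E[\text{charge to $i$ in $e$}\mid\text{earlier triples},s,g]\le2a_{ie}. \tag{3}$$

We first show that a constant fraction of the nominal value is really earned.

**Lemma 7** $\mathit{reserve}\ge\Lambda/60$.

**Proof:** For every epoch and every ad of its phrase, sample in advance a fresh click sequence for the harvest. In a non-idle epoch, this defines a count $Z_i$ and a score $Y_i$ for every ad. Entries are assigned without replacement, so $\mathbb E[Y_i\mid\mathcal G]=p$ and $\mathbb E[Y_iY_l\mid\mathcal G]\le p^2$ for $i\ne l$.

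*One epoch.* In a complete epoch $e$, for $i\in P_e$ put

$$z_i=\frac{m_iY_i}{1+\sum_{l\in P_e\setminus\{i\}}m_lY_l/s}.$$

Then $z_i\le Z_i$. Also $\sum_iz_i\le s$, because $m_iY_i/s\le1$. By (2) and $\sum_lm_l\le gs$, we have $\mathbb E[b_{ij}z_i\mid\mathcal G]\ge a_{ie}$. Scale $b_{ij}z_i$ down, by a factor depending only on $(s,g,P_e)$, to obtain $\xi_{ie}$ with

$$\mathbb E[\xi_{ie}\mid\mathcal G]=a_{ie},\qquad0\le\xi_{ie}\le d_i.$$

Put $\xi_{ie}=0$ outside the pool. Note that $\xi_{ie}=0$ unless the ad's first block has between 1 and 8 clicks.

Let $U^*$ be the set of advertisers that are never depleted. For $\lambda>0$, let $n(\lambda)$ count this harvest's clicks on ads with bid at least $\lambda$. Consider the runs of the advertisers in $P_e\cap U^*$ with such bids. If they all finish, then $n(\lambda)$ is at least the sum of their counts. Otherwise, ads with bid at least $\lambda$ use all $2s-1$ blocks and are entitled to another. Then $|P_e|+n(\lambda)\ge2s$, so $n(\lambda)\ge s$. In both cases

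$$n(\lambda)\ge\sum_{i\in P_e\cap U^*:\ b_{ij}\ge\lambda}z_i.$$

Integrating over $\lambda$ shows that the harvest has face value at least $\sum_{i\in U^*}\xi_{ie}$.

Put $T_i=\sum_{e\text{ complete}}\xi_{ie}$. Harvest clicks have total face value at most twice the revenue, and depleted budgets sum to at most the revenue. Hence

$$\sum_i\mathbb E\min(d_i,T_i)\le3\,\mathit{reserve}. \tag{4}$$

*Second moment.* Fix $i$ with $d_i<\infty$, and expand $\mathbb ET_i^2$. The diagonal terms sum to at most $d_i\,\mathbb ET_i$.

Suppose $e$ precedes $e'$ and they belong to different phrases. Then $\xi_{ie}$ and $\xi_{ie'}$ are independent given $\mathcal G$. By (3),

$$\mathbb E[\xi_{ie}\xi_{ie'}]=\mathbb E[a_{ie}a_{ie'}]\le\mathbb E[a_{ie}\cdot(\text{charge to $i$ in $e'$})].$$

Each charge is at most $d_i$ and is made while $i$ is open, so the charges to $i$ total at most $2d_i$. These pairs, counted in both orders, contribute at most $4d_i\,\mathbb ET_i$.

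For pairs in the same phrase, condition on the bijections, the triples up to and including $e$, and the harvest sequences of $e$. This fixes $\xi_{ie}$ and the ad's CTR $c$, while the scales and sequences of later epochs remain fresh. A given block length $u$ can occur in at most $L+1$ epochs of the phrase, with probability $1/(L+1)$ in each. So the conditional mean of the sum of the later $\xi_{ie'}$ in this phrase is at most

$$d_i\sum_{u=1,2,4,\dots}\mathbb P\big(1\le\mathrm{Bin}(u,c)\le8\big)\le7d_i.$$

Here the terms with $uc\le1$ sum to at most 2, and at most four terms have $1<uc\le16$. Each remaining term is at most $4/(uc)$ by Chebyshev's inequality, so these sum to at most $1/2$. Pairs in the same phrase thus contribute at most $14d_i\,\mathbb ET_i$.

Altogether $\mathbb ET_i^2\le19d_i\,\mathbb ET_i$. By (2),

$$\mathbb E\min(d_i,T_i)\ge\mathbb E\frac{T_i}{1+T_i/d_i}\ge\frac{\mathbb ET_i}{20}.$$

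This is trivial when $d_i=\infty$. Since $\sum_i\mathbb ET_i=\Lambda$, the lemma follows from (4). ■

Next we compare $\Lambda$ with $lp_3$. For a set $U$ of advertisers and $s\le\tau$, let $\Psi_j(U,\tau,s)$ be the maximum of $\sum_{i\in U\cap\mathcal A_j}b_{ij}z_i$ subject to

$$0\le z_i\le pm_i,\qquad\sum_i\frac{z_i}{m_i}\le ps,\qquad\sum_iz_i\le s, \tag{5}$$

where $p=p_j(\tau,s)$. Set $\Psi_j=0$ for $s>\tau$. Let $\Phi_j(U,\tau)$ be the sum of $\Psi_j(U,\tau,s)$ over the $L+1$ scales. It is monotone in $U$.

**Lemma 8** *For a charged epoch $e$ of phrase $j$ with parameter $\tau$,*

$$\frac{\mathbb E\,\Phi_j(U_e,\tau)}{216\,(L+1)}\le\mathbb Ea_e\le\frac{\mathbb E\,\Phi_j(U_e,\tau)}{L+1}.$$

**Proof:** The pair $(s,g)$ is independent of $U_e$. Fix $U_e$ and $s\le\tau$, write $\Psi$ for the corresponding value, and assume $p>0$, since otherwise $a_e=\Psi=0$. The vector $z_i=m_ip/(1+gp)$ on the pool satisfies (5), so $a_e\le\Psi$.

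For the other direction, let $z$ be optimal in (5), and put $\gamma=\min(s,1/p)$. If $g\ge\gamma/4$, the numbers $z_i/(4pm_i)\in[0,1]$ satisfy the two pool constraints fractionally, with value $\Psi/(4p)$. An optimal vertex of the fractional pool program has at most two fractional coordinates, and every singleton is a feasible pool. The chosen pool therefore has value at least $\Psi/(12p)$. If also $g\le8/p$, then $a_e\ge\Psi/108$.

The event $g<\gamma/4$ requires the first $\lfloor\gamma/4\rfloor$ scores to sum to at least 1, which has probability at most $p\gamma/4\le1/4$. Wald's identity gives $p\,\mathbb Eg=\mathbb E[Y_1+\dots+Y_g]\le2$, so $\mathbb P(g>8/p)\le1/4$. Both conditions therefore hold with probability at least $1/2$. Average over $s$ and $U_e$. ■

**Lemma 9** $\Phi_j(U,2\tau)\le6\,\Phi_j(U,\tau)$.

**Proof:** For $2\le s\le2\tau$, the pairs $(2\tau,s)$ and $(\tau,s/2)$ have the same block length. Passing from the first to the second does not decrease $p$, and it decreases each $m_i$ by at most a factor 2. Dividing a solution of (5) by 4 thus shows $\Psi_j(U,2\tau,s)\le4\Psi_j(U,\tau,s/2)$.

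For $s=1$, the score is the indicator that the first block has between 1 and 8 clicks. If this holds for a block of length $2\tau$, it holds for one of its halves. So $p_j(2\tau,1)\le2p_j(\tau,1)$, and $\Psi_j(U,2\tau,1)\le2\Psi_j(U,\tau,1)$. ■

**Lemma 10** *If $N_j\ge3$, then for every $U$ the sum of $r_{ix}$ over $i\in U$ and category-3 entries $x\in X_j$ is $O(\Phi_j(U,\tau_j))$.*

**Proof:** Write $\tau=\tau_j$. Partition these entries into $X^1=\{x:c_x\le4/\tau\}$ and $X^s=\{x:2s/\tau<c_x\le4s/\tau\}$ for $s=2,4,\dots,2^L$. Fix a nonempty $X^s$. Then $s\le\tau$, and with $u=\tau/s$ every $x\in X^s$ has $uc_x\le4$.

We claim that a run on an entry $c=c_x$ of $X^s$ has mean score at least $uc/12$.

- If $s=1$, the first block has a click with probability at least $1-e^{-uc}$. Given one click, eight more follow in that block with probability at most $1/2$, by Markov's inequality. Finally, $(1-e^{-uc})/2\ge uc/12$ for $uc\le4$.
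- If $s\ge2$, then $uc>2$. Without the abort rule, the blocks form a branching process with offspring law $\mathrm{Bin}(u,c)$. Its generating function at $1/2$ is at most $e^{-1}<1/2$, so it survives forever with probability at least $1/2$. An abort has probability at most $4/25$, by Chebyshev's inequality. The mean score is thus at least $1/3\ge uc/12$.

It follows that $\sum_{x\in X^s}uc_x/K_j\le12p$.

Since $N_j\le24su$, every $x\in X^s$ satisfies

$$N_jc_x\le24s\,uc_x\le96s,\qquad\min(1,N_jc_x)\le24\,uc_x,\qquad v_{ix}\le194\,b_{ij}m_i.$$

Put $z_i=\sum_{x\in X^s}r_{ix}/b_{ij}$ for $i\in U\cap\mathcal A_j$. Constraints (P2), (P3) and (P4) now give, in turn,

$$\frac{z_i}{m_i}\lesssim p,\qquad\sum_i\frac{z_i}{m_i}\lesssim ps,\qquad\sum_iz_i\le96s.$$

So $z$ satisfies (5) after division by an absolute constant, and $\sum_ib_{ij}z_i\lesssim\Psi_j(U,\tau,s)$. Sum over $s$. ■

**Completing the proof of Lemma 6:** The harvest of a first epoch consists of one query, so a first epoch is complete whenever it is charged. Hence any charged but incomplete epoch $e'$ directly follows the last complete epoch $e$ of its phrase. Since $U_{e'}\subseteq U_e$, Lemmas 8 and 9 give $\mathbb Ea_{e'}\lesssim\mathbb Ea_e$. By (3), the expected sum of all ledgers is $O(\Lambda)$.

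Let $U$ be the set of advertisers still open at the end. Every other advertiser has a ledger of at least $d_i$. By (P1) and Lemma 10,

$$lp_3\lesssim\mathbb E\sum_{i\notin U}d_i+\sum_{j:\,N_j\ge3}\mathbb E\,\Phi_j(U,\tau_j).$$

The first term is $O(\Lambda)$. The second is $O((L+1)\Lambda)$, by $U\subseteq U_e$ and Lemma 8 applied to the last complete epoch of each phrase. Lemma 7 finishes the proof. ■

## D Performance Bound for TRIAL

Put $\alpha=8H/\ln H$.

**Lemma 11** *For every rank $k_0$ and every $s>0$, $\ \sum_{k\le k_0}\min(1,sq_k)\ge\min(k_0,s)/\alpha$.*

**Proof:** Let $a=\min(k_0,s)$. If $a\le1$, the first term is at least $a/4$.

If $1<a\le H$, the first $\lfloor\sqrt a\rfloor$ terms are at least $1/4$ each. Their sum is at least $a/(8\sqrt H)\ge a/\alpha$.

If $a>H$, the terms with $a/H\le k\le a$ are at least $a/(2kH)$ each. Their sum is at least $\frac a{2H}\ln\frac H2\ge a/\alpha$, because $H\ge3$. ■

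**Proof of Theorem 1:** By Lemmas 2 and 3, it suffices to show that TRIAL earns $\Omega(lp/\alpha)$ with one slot. Without budgets, the program separates over phrases. Fix a phrase with $N\ge1$ queries, $K\le\kappa$ ads, bids $b_1\ge\dots\ge b_K$ and mean entry $\bar c$.

Put $y_{kx}=r_{kx}/v_{kx}$. Constraints (P2)–(P4) give $y_{kx}\le1/K$, $\sum_ky_{kx}\le Nc_x/K$ and $\sum_{k,x}y_{kx}\le1$. For $\lambda>0$ define

$$k_x(\lambda)=|\{k:b_kc_x\ge\lambda\}|,\qquad\nu(\lambda)=\frac1K\sum_x\min\big(k_x(\lambda),Nc_x\big).$$

The pairs with $b_kc_x\ge\lambda$ have total $y$-weight at most $\min(1,\nu(\lambda))$. Since $v_{kx}\le2b_k+(N-1)b_kc_x$,

$$\sum_{k,x}r_{kx}\le2Nb_1\bar c+(N-1)\int_0^\infty\min(1,\nu(\lambda))\,d\lambda. \tag{6}$$

The odd-numbered queries alone earn at least $Nb_1\bar c/8$ in expectation, which pays for the first term.

For the second term, let $\Gamma^*$ be the largest floor of an early trial. Fix $\lambda$ and put

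$$W=\sum_{k:\ b_kc_{\sigma(k)}\ge\lambda}\min\big(1,\ Nq_kc_{\sigma(k)}/8\big).$$

Given $\sigma$, the trials are independent, so Lemma 1(a) gives

$$\mathbb P(\Gamma^*\ge\lambda/2\mid\sigma)\ge1-e^{-W}\ge\frac W{1+W}.$$

Lemma 11, applied to each entry, gives $\mu:=\mathbb EW\ge\nu(\lambda)/(8\alpha)$. Each summand of $W$ is at most 1, and two distinct ads hold two given entries with probability at most $2/K^2$. Hence $\mathbb EW^2\le\mu+2\mu^2$. By (2),

$$\mathbb P(\Gamma^*\ge\lambda/2)\ge\frac\mu{2+2\mu}\ge\frac{\min(1,\nu(\lambda))}{32\alpha}.$$

Integrating over $\lambda$ bounds the second term of (6) by $64\alpha(N-1)\,\mathbb E\Gamma^*$. By Lemma 1(b), this is at most $256\alpha$ times the expected revenue from the phrase. ■
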